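# Tail Limits for Recovering the Best K-Term Support by Orthogonal Least Squares and by Any Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a tail can be tolerated when the support of the best $K$-term approximation of $x$ is recovered from $y=\Phi x+e$. Here $K\ge2$, $\|e\|_2\le\eta$, and $\Phi$ has unit columns and restricted isometry constant $\delta_{K+1}\le\delta$. Let $g$ be the gap between the $K$-th and $(K+1)$-th largest magnitudes of $x$, let $\sigma_L$ be the $l_1$-norm of $x$ outside its $L$ largest entries, and put $\Gamma_L=\eta+\delta\sigma_L/\sqrt{K-1}$. We show that $N$ iterations of Orthogonal Least Squares (OLS), followed by pruning, succeed if $g>(\sqrt2+o(1))\Gamma_L$, provided that $K\le L=o(N)$ and $N=o(K/\delta)$. For every signal we construct a matrix on which they fail if $g<\sqrt2(1-2\delta)\Gamma_{N+K+1}$. When $\delta\to0$ and $N\delta/K\to\infty$, we construct a matrix that defeats every decoder if $g<(\sqrt2-o(1))\Gamma_N$. We also find the threshold for exactly $K$ iterations, in terms of the tail and the $K$-th magnitude, up to a factor $1+O(\delta+K^{-1/2})$. For long noiseless signals with magnitudes $l^{-\alpha}$, $\alpha>1$, and large $K$, the critical $\delta$ has order $K^{-3/2}$ for $K$ iterations and $K^{-3/(2\alpha)}$ for the best decoder.

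*Keywords:* orthogonal least squares, almost sparse signal, restricted isometry property, lower bound.

## 1 Introduction

In compressive sensing, a signal $x\in\mathbb R^n$ is observed through

$$y=\Phi x+e,\qquad \|e\|_2\le\eta. \tag{1.1}$$

Signals met in practice are seldom exactly sparse. One then asks for the set $T$ of the $K$ largest entries, which is the support of the best $K$-term approximation. The matrix available for recovery may also differ from the one that produced the data [9]. Such general perturbations are reduced to (1.1) in Remark 3.6.

Orthogonal Least Squares (OLS) [3] and Orthogonal Matching Pursuit (OMP) are two standard greedy methods for this task. Table 1 describes OLS with $N$ iterations and a final pruning step. We call it $\mathrm{OLS}_N$. Pruning has no effect when $N=K$. All our statements hold however ties are broken.

**Table 1: The algorithm $\mathrm{OLS}_N$, $K\le N\le n$**

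| Step | Operation |
|---|---|
| Start | $T^0=\varnothing$, $x^0=0$, $r^0=y$. |
| For $k=1,\dots,N$ | Choose $j\notin T^{k-1}$ minimizing $\lVert P^\perp_{T^{k-1}\cup\{j\}}y\rVert_2$ and set $T^k=T^{k-1}\cup\{j\}$. |
| | Let $x^k$ be the least squares fit supported on $T^k$ and set $r^k=y-\Phi x^k$. |
| Output | The $K$ indices in $T^N$ at which $\lvert x^N_i\rvert$ is largest. |

**Definition 1.1** ([2]) The restricted isometry constant (RIC) $\delta_k$ of $\Phi$ is the least number such that $\big|\|\Phi v\|_2^2-\|v\|_2^2\big|\le\delta_k\|v\|_2^2$ for all $k$-sparse $v$. For $K\ge2$ and $0<\delta<1$, let $\mathcal A(K,\delta)$ be the class of real matrices with unit $l_2$-norm columns and $\delta_{K+1}\le\delta$.

Let $x_1^*\ge x_2^*\ge\cdots$ be the magnitudes of the entries of $x$, continued by zeros. Throughout, $n>K$ and

$$t=x_K^*,\quad s=x_{K+1}^*,\quad g=t-s>0,\quad \sigma_L=\sum_{l>L}x_l^*,\quad \Gamma_L=\eta+\frac{\delta\sigma_L}{\sqrt{K-1}}. \tag{1.2}$$

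For exactly sparse signals without noise, Wen, Wang and Zhang [14] proved that $K$ iterations of OLS succeed if $\delta_{K+1}<1/\sqrt{K+1}$. Kim, Wang and Shim [10] found the optimal bound, which is $1/\sqrt K$ for $K\ge4$.

For almost sparse signals, Ding, Chen and Gu [6] gave a condition for OMP to recover $T$; see also Li and Liu [11]. Geng, Chen and Ge [8] gave one for OLS. Without perturbations, their Corollary 3.6 requires

$$\delta_{K+1}<\frac1{\sqrt{K+1}}-\Big(\frac{\sqrt2\,\epsilon_0}{\sqrt{K+1}\,t}\Big)^{1/2},\qquad \epsilon_0=1.31\Big(\|x_{T^c}\|_2+\frac{\sigma_K}{\sqrt K}\Big). \tag{1.3}$$

Both [6] and [8] count the tail $\Phi x_{T^c}$ as arbitrary noise. As a result, however small the RIC is, (1.3) forces $\sigma_K<0.54\,t$, and the condition of [6] forces $\sigma_K<\sqrt K\,t/3.69$. The example in [6, Theorem 2] has length $K+1$, so it does not show the effect of a long tail.

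Two other lines of work are close to ours. Zhang [15], Foucart [7], and Cohen, Dahmen and DeVore [5] proved $l_2$ error bounds for greedy methods with extra iterations. Nelson, Nguyễn and Woodruff [13] obtained entrywise error bounds in terms of $\sigma_L$ by stacking an incoherent matrix and a restricted isometry. Neither line determines the gap that is needed on the class $\mathcal A(K,\delta)$.

This paper asks how far (1.3) can be improved, first for OLS and then for any method. Our results are as follows.

(i) If $K\le L\le N\le n$ and $\theta=\sqrt{L/N}+N\delta/K$ is small, then $\mathrm{OLS}_N$ recovers $T$ whenever $g>\sqrt2(1+O(\theta))\Gamma_L$ (Theorem 3.1).

(ii) For every signal with $g<\sqrt2(1-2\delta)\Gamma_{N+K+1}$, some matrix in $\mathcal A(K,\delta)$ and some noise defeat every run of at most $N$ iterations (Theorem 3.2).

(iii) Suppose that $\delta\to0$ and $N\delta/K\to\infty$. For every signal with $g<(\sqrt2-o(1))\Gamma_N$, some matrix in $\mathcal A(K,\delta)$ and some noise make it indistinguishable from a signal with another set $T$, the same $K+1$ largest magnitudes and no larger tail (Theorem 3.3).

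(iv) For exactly $K$ iterations we find the threshold for each given $t$ and $x_{T^c}$, up to a factor $1+O(\delta+K^{-1/2})$ (Theorem 3.5). If $\eta=0$, $s=o(t)$ and $\delta=\rho/\sqrt K$ with $\rho\in(0,1)$ fixed, the admissible $\sigma_K$ has order $Kt$ as $K\to\infty$. This is $K$ times what (1.3) allows.

Results (i)–(iii) say that for small $\delta$ the critical gap is $\sqrt2\,\Gamma_{\min\{N,K/\delta\}}$, up to a factor close to $1$ and constant-factor changes of the index. Extra iterations remove the beginning of the tail, and no decoder can remove more than about $K/\delta$ entries. Section 4 turns this into matching bounds for power-law signals.

All lower bounds are worst-case statements over $\mathcal A(K,\delta)$. Particular matrices may do better.

## 2 Notation and Preliminaries

A prime denotes the transpose, $\Phi_i$ is the $i$-th column of $\Phi$, and $P_S^\perp$ projects onto the orthogonal complement of the columns indexed by $S$. The vector $v_S$ equals $v$ on $S$ and vanishes elsewhere. The largest spectral norm of a $k$-column submatrix of $E$ is written $\|E\|_2^{(k)}$.

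Put $H=\Phi'\Phi-I$. If $\Phi\in\mathcal A(K,\delta)$, then $H$ has zero diagonal and its principal submatrices of order at most $K+1$ have norm at most $\delta$.

We use the $k$-support norm of Argyriou, Foygel and Srebro [1] in its dual form,

$$\|v\|_{[k]}=\max\{\langle c,v\rangle:\ \|c_A\|_2\le1\text{ whenever }|A|\le k\}, \tag{2.1}$$

and abbreviate $\|v\|_*=\|v\|_{[K-1]}$. This norm is nondecreasing in each $|v_l|$, and $\|v\|_{[k]}\ge\|v\|_2$. We shall often use the following consequence of averaging squares.

(∗) If every $k$ entries of a vector have $l_2$-norm at most $\rho$, then every $a\ge k$ entries have $l_2$-norm at most $\rho\sqrt{a/k}$.

The first two lemmas are standard, and we include their short proofs.

**Lemma 2.1** *The following hold.*

(a) $\|v\|_1/\sqrt k\le\|v\|_{[k]}\le\max\{\sqrt k\|v\|_\infty,\ \|v\|_1/\sqrt k\}$.

(b) *If $v$ is $a$-sparse and $a\ge k$, then $\|v\|_{[k]}\le\sqrt{a/k}\,\|v\|_2$.*

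(c) $\|Ev\|_2\le\|E\|_2^{(k)}\|v\|_{[k]}$ *for every matrix $E$.*

**Proof** For the lower bound in (a), take $c=\operatorname{sign}(v)/\sqrt k$. For the upper bound, let $\tau=\max\{\|v\|_\infty,\|v\|_1/k\}$. Then $\langle c,v\rangle$ is at most $\tau$ times the sum of the $k$ largest $|c_l|$, and hence at most $\tau\sqrt k$. Part (b) follows from (∗). For (c), note that every $k$ entries of $E'u$ have norm at most $\|E\|_2^{(k)}$ when $u$ is a unit vector. ∎

**Lemma 2.2** *Let $\Phi\in\mathcal A(K,\delta)$, $a\ge K$, $|S|\le a$ and $\lambda=a\delta/K$. Then $\|H_{SS}\|_2\le\lambda$. If $\lambda\le1/2$, then $1-2\delta\lambda\le\|P_S^\perp\Phi_j\|_2\le1$ for all $j\notin S$.*

**Proof** The first claim is clear if $|S|\le K+1$. Otherwise let $v$ be supported on $S$, and let $A$ be a uniformly random $(K+1)$-subset of $S$. Since $H$ has zero diagonal,

$$\mathbb E\,v_A'Hv_A=\frac{(K+1)K}{|S|(|S|-1)}\,v'Hv,\qquad \mathbb E\|v_A\|_2^2=\frac{K+1}{|S|}\|v\|_2^2 .$$

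Hence $|v'Hv|\le(|S|-1)(\delta/K)\|v\|_2^2$.

For the second claim, (∗) gives $\|H_{Sj}\|_2^2\le(a/K)\delta^2=\delta\lambda$. Therefore

$$1-\|P_S^\perp\Phi_j\|_2^2=H_{jS}(I+H_{SS})^{-1}H_{Sj}\le2\delta\lambda .$$

Finally, $\|P_S^\perp\Phi_j\|_2\le1$, so this norm is at least its square. ∎

The next lemma shows that the tail enters with a factor $\delta$, unlike the noise.

**Lemma 2.3** *Let $\Phi\in\mathcal A(K,\delta)$, $\|e\|_2\le\eta$ and $w\in\mathbb R^n$. Put $p=Hw+\Phi'e$ and $B=\eta+\delta\|w\|_*$. Then*

(a) *$|p_i|\le B$, and $|p_i|+|p_j|\le\sqrt{2(1+\delta)}\,B$ for $i\ne j$;*

(b) *if $a\ge K$ and $|A|\le a$, then $\|p_A\|_2\le2\sqrt{a/K}\,B$ and $\|p_A\|_*\le3(a/K)B$.*

**Proof** Let $u$ be a unit vector supported on $A$, so that $\langle u,p\rangle=\langle Hu,w\rangle+\langle\Phi u,e\rangle$. By Lemma 2.2, every $K-1$ entries of $Hu$ have norm at most $\delta$ if $|A|\le2$, and at most $2\delta$ if $|A|\le K$. By (2.1), $|\langle Hu,w\rangle|$ is at most $\delta\|w\|_*$ and $2\delta\|w\|_*$, respectively. Also $\|\Phi u\|_2=1$ if $|A|=1$, and $\|\Phi u\|_2\le\sqrt{1+\delta}$ if $|A|\le K$.

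Thus $\|p_A\|_2$ is at most $B$, $\sqrt{1+\delta}\,B$ and $2B$ for $|A|\le1$, $2$ and $K$, respectively. This gives (a). Part (b) follows from (∗), Lemma 2.1(b) and $2\sqrt{K/(K-1)}\le3$. ∎

Along a run of OLS we write

$$w^k=x-x^k,\qquad p^k=Hw^k+\Phi'e,\qquad h^k=\Phi'r^k=w^k+p^k,\qquad B_k=\eta+\delta\|w^k\|_* .$$

Then $h^k=0$ on $T^k$, and $w^k=x$ outside $T^k$. Adding an index $j\notin T^k$ lowers $\|r^k\|_2^2$ by the square of its *score* $|h_j^k|/\|P^\perp_{T^k}\Phi_j\|_2$. So OLS selects an index of largest score [8, Lemma 2.6].

We need one further published result.

**Lemma 2.4** ([5, Theorem 1.1], with weakness parameter $1/2$) *There are absolute constants $A_0\in\mathbb N$, $C_0\ge1$ and $\delta_*>0$ with the following property. Let $\Phi$ have unit columns and $\delta_{(A_0+1)q}\le\delta_*$. Suppose that each iteration adds an index $j$ with $|\langle\Phi_j,r^k\rangle|\ge\frac12\|\Phi'r^k\|_\infty$ and then performs least squares. Then $\|r^{A_0q}\|_2\le C_0\|y-\Phi v\|_2$ for every $q$-sparse $v$.*

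In [5] the columns span the whole space. The version above follows by applying that result to the projection of $y$ onto their span.

The last two lemmas supply the counterexamples. Let $f_1,\dots,f_{K-1},a,b$ be orthonormal vectors, and let $\psi_{K+2},\dots,\psi_n$ be unit vectors orthogonal to all of them. For numbers $|c_l|<1$, define

$$\begin{aligned}
&\Phi_l=f_l\quad(l<K),\qquad \Phi_K=\frac{a-b}{\sqrt2},\qquad \Phi_{K+1}=\frac{a+b}{\sqrt2},\\
&\Phi_l=c_l\,b+\sqrt{1-c_l^2}\,\psi_l\quad(l\ge K+2).
\end{aligned} \tag{2.2}$$

Every column beyond the first $K+1$ leans slightly towards $b$, the direction that distinguishes $\Phi_{K+1}$ from $\Phi_K$.

**Lemma 2.5** *Suppose that every $K-1$ of the $c_l$ have $l_2$-norm at most $\rho<1$, and that $|\langle\psi_k,\psi_l\rangle|\le\mu$ for $k\ne l$. Then the matrix (2.2) has unit columns and $\delta_{K+1}\le\rho+2\rho^2+K\mu$.*

**Proof** Consider a principal submatrix of $H$ of order $K+1$, and let $J$ be the set of its indices that exceed $K+1$. The block on $J$ has norm at most $\|c_J\|_2^2+K\mu$. The only other nonzero entries are $H_{Kl}=-c_l/\sqrt2$, $H_{K+1,l}=c_l/\sqrt2$ and their transposes.

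If both $K$ and $K+1$ occur, then $|J|\le K-1$. These other entries form a matrix of norm $\|c_J\|_2\le\rho$.

If exactly one of them occurs, then $\|c_J\|_2^2\le2\rho^2$ by (∗). The other entries form a matrix of norm $\|c_J\|_2/\sqrt2\le\rho$.

If neither occurs, then $\|c_J\|_2^2\le3\rho^2\le\rho+2\rho^2$. ∎

**Lemma 2.6** *Let $Q\ge4$, and let $(\pi_l)$ be a finite probability vector with all $\pi_l\le1/Q$. There are unit vectors $\psi_l$ with $\sum_l\pi_l\psi_l=0$ and $|\langle\psi_k,\psi_l\rangle|\le4/Q$ for $k\ne l$.*

**Proof** Put

$$\beta=\frac{\sum_l\pi_l^2/(1-2\pi_l)}{1+\sum_l\pi_l/(1-2\pi_l)}\in[0,1/Q],\qquad q_l=\frac{\pi_l-\beta}{1-2\pi_l}.$$

Then $|q_l|\le2/Q$ and $\langle q,\pi\rangle=\beta$. The symmetric matrix

$$G=\operatorname{diag}(1+2q_l)-q\mathbf 1'-\mathbf 1q'$$

has unit diagonal, and its other entries have modulus at most $4/Q$. Moreover, $(G\pi)_l=\pi_l-\beta-q_l(1-2\pi_l)=0$.

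If $\mathbf 1'v=0$, then $v'Gv=\sum_l(1+2q_l)v_l^2\ge0$. Every vector is such a $v$ plus a multiple of $\pi$, so $G$ is positive semidefinite. Take vectors with Gram matrix $G$. ∎

## 3 Main Results

We begin with the sufficient condition. Its proof first reduces the overall error and then compares coordinates, a plan also used in [13, Theorem 5]. Here a single matrix serves both purposes.

**Theorem 3.1** *There are absolute constants $\theta_0,C_1>0$ with the following property. Let $K\le L\le N\le n$ and $\theta=\sqrt{L/N}+N\delta/K\le\theta_0$. If*

$$g>\sqrt2\,(1+C_1\theta)\,\Gamma_L, \tag{3.1}$$

*then $\mathrm{OLS}_N$ recovers $T$ from (1.1) for every $\Phi\in\mathcal A(K,\delta)$ and every $\|e\|_2\le\eta$.*

**Proof** The letter $C$ denotes absolute constants. Put $\lambda=N\delta/K$, so that $\delta\le\lambda\le\theta$. Choose $\theta_0\le\min\{1/6,\delta_*\}$ so small that $8A_0L\le N$. By Lemma 2.2, $\delta_N\le\lambda$, and the denominators of all scores in the first $N$ iterations lie in $[1-2\delta\lambda,1]\subset[1/2,1]$. Hence Lemma 2.4 applies with $q=2L$.

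*Step 1: an iteration with small correlations.* Let $U$ index $2L$ largest entries of $x$. Then $\|x_{U^c}\|_\infty\le\sigma_L/L$ and $\|x_{U^c}\|_1\le\sigma_L$. Lemma 2.1(a) gives

$$\|x_{U^c}\|_{[k]}\le\sigma_L/\sqrt k\qquad(k\le L). \tag{3.2}$$

By Lemma 2.1(c), $\|\Phi x_{U^c}\|_2\le\sqrt2\,\sigma_L/\sqrt L$. Lemma 2.4 with $v=x_U$ now yields

$$\|r^{2A_0L}\|_2\le C(\sigma_L/\sqrt L+\eta).$$

Each iteration lowers $\|r^k\|_2^2$ by at least $\|h^k\|_\infty^2$, and the interval $[2A_0L,N/2]$ contains at least $N/4$ integers. So some $k_0\le N/2$ satisfies

$$\|h^{k_0}\|_\infty\le C(\sigma_L/\sqrt L+\eta)/\sqrt N. \tag{3.3}$$

*Step 2: control of $B_k$.* Let $V=T^{k_0}\cup U$, so that $|V|\le N$. We have

$$w^{k_0}=h^{k_0}_V-p_V^{k_0}+x_{V^c}. \tag{3.4}$$

The vector $h_V^{k_0}$ is supported on $U$. By Lemma 2.1(b) and (3.3),

$$\delta\|h_V^{k_0}\|_*\le\frac{2\delta L}{\sqrt{K-1}}\|h^{k_0}\|_\infty\le C\sqrt{\frac LN}\,\frac{\delta\sigma_L}{\sqrt{K-1}}+C\lambda\eta\le C\theta\,\Gamma_L .$$

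Lemma 2.3(b) gives $\delta\|p_V^{k_0}\|_*\le3\lambda B_{k_0}$, and (3.2) gives $\eta+\delta\|x_{V^c}\|_*\le\Gamma_L$. Thus (3.4) implies $(1-3\lambda)B_{k_0}\le(1+C\theta)\Gamma_L$.

For $k_0\le k\le N$ we have $w^k=-p^k_{T^k}+x_{(T^k)^c}$, and the last term is a restriction of $w^{k_0}$. Hence $B_k\le3\lambda B_k+B_{k_0}$, and so

$$B_k\le(1+C\theta)\Gamma_L\qquad(k_0\le k\le N). \tag{3.5}$$

*Step 3: every index of $T$ is selected.* Let $k_0\le k<N$. Suppose that some $i\in T$ is not in $T^k$, but OLS next selects $j\notin T$. Then $|h_j^k|\ge(1-2\delta\lambda)|h_i^k|$. Also $\delta|h_i^k|\le\delta\|w^k\|_*+\delta B_k\le2B_k$. By Lemma 2.3(a),

$$g\le|x_i|-|x_j|\le|p_i^k|+|p_j^k|+2\delta\lambda|h_i^k|\le\big(\sqrt{2(1+\delta)}+4\lambda\big)B_k .$$

For $C_1$ large enough, this contradicts (3.1) and (3.5). So after iteration $k_0$, OLS selects only indices of $T$ until it has all of them. Since $k_0+K\le N$, we get $T\subset T^N$.

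*Step 4: pruning.* On $T^N$ we have $x^N=x+p^N$. For $i\in T$ and $j\in T^N\setminus T$, it follows that

$$|x_i^N|-|x_j^N|\ge g-\sqrt{2(1+\delta)}\,B_N>0 .$$

Hence the output is $T$. ∎

We turn to the lower bounds. Permuting columns and changing their signs preserves $\mathcal A(K,\delta)$. In the constructions we may therefore assume that $x_l=x_l^*$ for all $l$, so that $T=\{1,\dots,K\}$.

**Theorem 3.2** *Let $K\le N\le n$, and let $x$ be any signal with*

$$g<\sqrt2\,(1-2\delta)\,\Gamma_{N+K+1}. \tag{3.6}$$

*Then there are $\Phi\in\mathcal A(K,\delta)$ and $\|e\|_2\le\eta$ such that $\mathrm{OLS}_{N'}$ fails to recover $T$ for every $K\le N'\le N$.*

**Proof** Put $\rho=(1-2\delta)\delta$, which is positive by (3.6). Use (2.2) with orthonormal $\psi_l$ and $c_l=\rho/\sqrt{K-1}$, and let $e=\eta b$. Lemma 2.5 gives $\Phi\in\mathcal A(K,\delta)$.

Let $S$ be a set of at most $N$ indices that contains neither $K$ nor $K+1$. The vector

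$$v_S=b-\sum_{l\in S,\ l\ge K+2}\frac{c_l}{\sqrt{1-c_l^2}}\,\psi_l$$

lies in the span of $b$ and the columns indexed by $S$. It is orthogonal to those columns, and $\langle v_S,b\rangle=1$. Hence $P_S^\perp b$ is a positive multiple of $v_S$. Direct computation gives

$$\langle v_S,y\rangle=\eta-\frac g{\sqrt2}+\sum_{l\notin S,\ l\ge K+2}c_lx_l. \tag{3.7}$$

The sum is at least $\rho\,\sigma_{N+K+1}/\sqrt{K-1}$. So (3.6) implies $\langle P_S^\perp b,y\rangle>0$. Also $\langle a,y\rangle=(t+s)/\sqrt2>0$.

The vectors $P_S^\perp\Phi_K$ and $P_S^\perp\Phi_{K+1}$ equal $(a\mp P_S^\perp b)/\sqrt2$ and have the same norm. It follows that $K+1$ has a strictly larger score than $K$. Thus $K$ is never selected before $K+1$.

If $K\notin T^{N'}$, the algorithm fails. Otherwise $T^{N'}=S\cup\{K,K+1\}$ with $S$ as above. Express the least squares fit in terms of $a$, $b$ and the columns indexed by $S$. The coefficients of $a$ and $b$ are

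$$\xi_a=\langle a,y\rangle>0,\qquad \xi_b=\langle P_S^\perp b,y\rangle/\|P_S^\perp b\|_2^2>0 .$$

Therefore $x^{N'}_{K+1}=(\xi_a+\xi_b)/\sqrt2>|\xi_a-\xi_b|/\sqrt2=|x_K^{N'}|$. Pruning cannot keep $K$ without keeping $K+1$. ∎

Once $N$ is much larger than $K/\delta$, the vectors $\psi_l$ can be chosen so that they cancel on the tail. The same construction then defeats every decoder. Lower bounds through null vectors are classical [4]; the point here is to fit the null vector to a given signal at a prescribed RIC.

**Theorem 3.3** *Let $Q\ge4$ and $N\ge Q+K+1$ be integers, and put $\theta=2\delta+4K/(Q\delta)$. Let $x$ be any signal with*

$$g\le\sqrt2\,(1-\theta)\,\Gamma_N. \tag{3.8}$$

*Then there are $\Phi\in\mathcal A(K,\delta)$, a signal $\tilde x$, and vectors $e,\tilde e$ of norm at most $\eta$ such that*

(a) $\Phi x+e=\Phi\tilde x+\tilde e$;

(b) *$\tilde x_l^*=x_l^*$ for $l\le K+1$, and $\tilde x_l^*\le x_l^*$ for all $l$;*

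(c) *the set of the $K$ largest entries of $\tilde x$ is not $T$.*

*If in addition $\sigma_N\ge Qx^*_{N+1}$, then $\tilde x$ can be taken to be a signed permutation of $x$.*

**Proof** If $\sigma_N\ge Qx_{N+1}$, let $u=x_{\{N+1,\dots,n\}}$. Otherwise let $u_l=\min\{x_l,x_N\}$ for $l\ge K+2$, and $u_l=0$ for $l\le K+1$. In the second case at least $Q$ entries of $u$ equal its maximum. So in both cases

$$0\le u_l\le x_l,\qquad \|u\|_1\ge\sigma_N,\qquad \|u\|_\infty\le\|u\|_1/Q .$$

By Lemma 2.6 there are unit vectors $\psi_l$, $l\ge K+2$, with $\sum_lu_l\psi_l=0$ and mutual inner products of modulus at most $4/Q$. If $u=0$, take them orthonormal.

By (3.8) and continuity, there are $0\le\rho\le(1-\theta)\delta$ and $0\le\eta_1\le\eta$ with

$$\frac g{\sqrt2}=\eta_1+\frac{\rho\|u\|_1}{\sqrt{K-1}} .$$

Use (2.2) with $c_l=\rho/\sqrt{K-1}$. Lemma 2.5 gives

$$\delta_{K+1}\le(1-\theta)\delta+2\delta^2+4K/Q=\delta .$$

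Obtain $\tilde x$ from $x$ by exchanging the entries $K$ and $K+1$ and then subtracting $2u$. Since $|x_l-2u_l|\le x_l$, properties (b) and (c) hold. For the first choice of $u$, the vector $\tilde x$ is a signed permutation of $x$. Finally,

$$\Phi(x-\tilde x)=g(\Phi_K-\Phi_{K+1})+2\Phi u=\Big(-\sqrt2\,g+\frac{2\rho\|u\|_1}{\sqrt{K-1}}\Big)b=-2\eta_1b .$$

So (a) holds with $e=\eta_1b$ and $\tilde e=-\eta_1b$. ∎

When the tail is measured by $\sigma_K$ alone, these theorems give the minimax gap with its leading constant.

**Corollary 3.4** *Fix $K\ge2$ and $\sigma,\eta\ge0$. Let $g_{\mathrm{opt}}$ be the infimum of all $g_0>0$ for which some decoder, given $\Phi$ and $y$, recovers $T$ for every $n$, every $\Phi\in\mathcal A(K,\delta)$, every $\|e\|_2\le\eta$, and every $x$ with $g\ge g_0$ and $\sigma_K\le\sigma$. As $\delta\to0$, uniformly in $K,\sigma,\eta$,*

$$g_{\mathrm{opt}}=\big(\sqrt2+O(\delta^{1/3})\big)\Big(\eta+\frac{\delta\sigma}{\sqrt{K-1}}\Big).$$

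*The upper bound is attained by $\mathrm{OLS}_N$ with $N=\lceil K\delta^{-2/3}\rceil$.*

**Proof** For the upper bound, use Theorem 3.1 with $L=K$, for which $\theta=O(\delta^{1/3})$. If $n<N$, first take the direct sum of $\Phi$ with an identity matrix and pad $x$ and $y$ with zeros.

For the lower bound, let $x$ have $n-K$ entries equal to $\sigma/(n-K)$ and $K$ entries equal to $g_0+\sigma/(n-K)$. Apply Theorem 3.3 with $N=Q+K+1$. Both $x$ and $\tilde x$ belong to the class in question. Letting $n\to\infty$ and then $Q\to\infty$ gives $g_{\mathrm{opt}}\ge\sqrt2(1-2\delta)(\eta+\delta\sigma/\sqrt{K-1})$. ∎

We now treat the algorithm of [8], which stops after $K$ iterations. Put

$$M=\max\Big\{\sqrt2\,\big(\eta+\delta\|x_{T^c}\|_*\big),\ \ \eta+\frac{\delta(Kt+\sigma_K)}{\sqrt K}\Big\}. \tag{3.9}$$

The first term comes from the last iteration and the second from the first iteration. Note that $M$ depends on $x$ only through $t$ and $x_{T^c}$.

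**Theorem 3.5** *Let $M$ be given by (3.9).*

(a) *If $g>(1+18/\sqrt K)M$, then $\mathrm{OLS}_K$ recovers $T$ for every $\Phi\in\mathcal A(K,\delta)$ and every $\|e\|_2\le\eta$.*

(b) *If $g<(1-2\delta-2/\sqrt K)M$, then $\mathrm{OLS}_K$ fails for some $\Phi\in\mathcal A(K,\delta)$, some $\|e\|_2\le\eta$, and some signal with the same $T$, $t$ and $x_{T^c}$ as $x$.*

**Proof** (a) Since $g\le t$ and $M\ge\sqrt K\delta t$, the hypothesis forces $\delta<1/(\sqrt K+18)$. Put

$$\kappa=\sqrt{K/(K-1)}\le1+1/K,\qquad D(\tau)=\eta+\delta(K\tau+\sigma_K)/\sqrt K .$$

Suppose that $T^k\subsetneq T$ and that OLS next selects $j\notin T$, with score $\omega$. We drop the index $k$ from $w,p,h,B$. Let $R=T\setminus T^k$, $d=|R|$ and $\tau=\max\{t,\omega\}$.

For $i\in R$ we have $|h_i|\le\omega$. Lemma 2.2 with $a=K$ gives

$$\omega\le|h_j|+2\delta^2\omega\le s+|p_j|+2\delta^2\omega. \tag{3.10}$$

Since $w=h_R-p_T+x_{T^c}$, Lemmas 2.3(b) and 2.1(a) give

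$$(1-3\delta)B\le\eta+\delta\|\tau\mathbf 1_R+x_{T^c}\|_*\le\kappa D(\tau). \tag{3.11}$$

*Case 1: $\omega>t$.* By (3.10), (3.11) and $\delta\omega\le D(\omega)$,

$$\omega-s\le\Big(\frac\kappa{1-3\delta}+2\delta\Big)D(\omega).$$

The ratio $(\tau-s)/D(\tau)$ is nondecreasing for $\tau\ge t$, and $D(t)\le M$. Therefore $g\le(\kappa/(1-3\delta)+2\delta)M$.

*Case 2: $\omega\le t$.* For $i\in R$ we have $t-|p_i|\le|h_i|\le\omega$. Also $\min_{i\in R}|p_i|\le\|p_T\|_2/\sqrt d\le2B/\sqrt d$. So (3.10) and Lemma 2.3(a) give

$$g\le|p_j|+\min_{i\in R}|p_i|+2\delta^2t\le\sqrt{1+\delta}\,\min\Big\{\sqrt2,\ 1+\frac2{\sqrt d}\Big\}B+2\delta M .$$

By Lemma 2.1(b), $\delta\|t\mathbf 1_R\|_*\le\kappa\delta\sqrt d\,t\le\kappa\sqrt{d/K}\,M$. Hence (3.11) yields

$$(1-3\delta)B\le\kappa M\min\Big\{1,\ \frac1{\sqrt2}+\sqrt{\frac dK}\Big\}.$$

We claim that the product of the two minima is at most $1+(4+2\sqrt2)/\sqrt K$. Write $z=\sqrt d$. The claim is immediate if $z\le2+2\sqrt2$ or $z\ge(1-1/\sqrt2)\sqrt K$. Between these values the product is $(1+2/z)(1/\sqrt2+z/\sqrt K)$. This is convex in $z$, so the endpoint bounds apply.

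In both cases we have shown that

$$g\le\Big(\kappa\Big(1+\frac7{\sqrt K}\Big)\frac{\sqrt{1+\delta}}{1-3\delta}+2\delta\Big)M .$$

Now $\kappa(1+7/\sqrt K)\le1+12/\sqrt K$, and $\sqrt{1+\delta}/(1-3\delta)+2\delta\le1/(1-6\delta)$. Using $\delta<1/(\sqrt K+18)$, we get

$$g\le\frac{1+12/\sqrt K}{1-6\delta}\,M\le\Big(1+\frac{18}{\sqrt K}\Big)M,$$

which is a contradiction. So all $K$ selections lie in $T$.

(b) Suppose first that $M$ equals the first term in (3.9). Let $z=x_{\{K+2,\dots,n\}}$ and $\rho=(1-2\delta)\delta$. Use (2.2) with orthonormal $\psi_l$, and let $(c_l)$ be $\rho$ times a maximizer in (2.1) for $\|z\|_*$. Take $e=\eta b$. Then $\Phi\in\mathcal A(K,\delta)$ by Lemma 2.5.

Since $\|z\|_*\ge\|x_{T^c}\|_*-s$ and $\delta s\le M/\sqrt K$,

$$\sqrt2\,(\eta+\rho\|z\|_*)\ge(1-2\delta-\sqrt{2/K})M>g .$$

Thus (3.7) is positive for every $S\subset\{1,\dots,K-1\}$. As in the proof of Theorem 3.2, the index $K+1$ has a larger score than $K$ at every such $S$. So $T^K\ne T$.

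Suppose next that $M$ equals the second term. We extend the example of Mo and Shen [12]. Replace all entries of $x_T$ by $t$. With orthonormal vectors $b$ and $f_l$, put

$$\Phi_{K+1}=b,\qquad \Phi_l=cb+\sqrt{1-c^2}f_l\quad(l\ne K+1),\qquad c=\frac{(1-\delta)\delta}{\sqrt K},\qquad e=\eta b .$$

Then $\delta_{K+1}\le c\sqrt K+Kc^2\le\delta$. We have

$$\langle b,y\rangle=s+\eta+c(Kt+\sigma_K-s),\qquad \langle\Phi_i,y\rangle=c\langle b,y\rangle+(1-c^2)t\quad(i\in T).$$

The first selection is therefore wrong if $\langle b,y\rangle>(1+c)t$, that is, if

$$g<\eta+c(Kt+\sigma_K-s-t).$$

The right-hand side is at least $(1-\delta-2/K)M$, which exceeds $g$. ∎

**Remark 3.6** (General perturbations) Let $\Phi$ be the matrix available for recovery. Both perturbation models of [6, 8] then read $y=\Phi x\pm Ex+e_0$. Suppose that $\|E\|_2^{(K)}\le\epsilon$ and $\|e_0\|_2\le\eta_0$. By Lemma 2.1(c), the vector $\pm Ex+e_0$ has norm at most

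$$\eta=\eta_0+\epsilon\|x\|_{[K]} .$$

Every vector $\eta v$ with $\|v\|_2\le1$ occurs. Indeed, take $e_0=\eta_0v$ and $E=\pm\epsilon\,vc'$, where $c$ is a maximizer in (2.1) for $\|x\|_{[K]}$. Hence Theorems 3.1, 3.2 and 3.5(a) hold in both models with this $\eta$. So does the signed permutation case of Theorem 3.3.

**Remark 3.7** Let $\eta=0$, $s=o(t)$ and $\delta=\rho/\sqrt K$, with $\rho\in(0,1)$ fixed and $K\to\infty$. By Theorem 3.5 and Lemma 2.1(a), the critical tail for $K$ iterations is

$$\sigma_K=\Big(\frac{\min\{1/\sqrt2,\ 1-\rho\}}{\rho}+o(1)\Big)Kt .$$

By Corollary 3.4, the best decoder replaces the minimum by $1/\sqrt2$. So $K$ iterations are asymptotically minimax in this regime exactly when $\rho\le1-1/\sqrt2$. Theorem 3.5(a) is aimed at large $K$. It does not cover $\delta\ge1/(\sqrt K+18)$, where (1.3) may still apply.

**Remark 3.8** The theorems also hold for OMP, which sets the denominators of the scores equal to $1$. The sufficiency proofs use only the bounds of Lemma 2.2 on these denominators, and the examples compare indices with equal denominators.

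The matrices in the examples are square or nearly so. Strongly underdetermined examples are obtained by taking a direct sum with a wide matrix in $\mathcal A(K,\delta)$ and padding $x$ with zeros.

## 4 Power-Law Signals

For a signal with $x_l^*=l^{-\alpha}$ and large $K$, neither (1.3) nor the corresponding condition of [6] holds for any value of the RIC, because $\|x_{T^c}\|_2\ge s\approx t$. Our theorems give the correct order of the threshold for each number of iterations.

**Corollary 4.1** *For every $\alpha>1$ there are $c_\alpha,C_\alpha,K_\alpha>0$ with the following property. Let $K\ge K_\alpha$, $n\ge K^3$, $\eta=0$, and $x_l^*=l^{-\alpha}$ for $l\le n$. For $K\le N\le K^{1+3/(2\alpha)}$, put*

$$\Delta_N=K^{-3/2}(N/K)^{\alpha-1}.$$

(a) *If $\delta\le c_\alpha\Delta_N$, then for some $K\le N'\le N$, depending only on $K$ and $N$, $\mathrm{OLS}_{N'}$ recovers $T$ for every $\Phi\in\mathcal A(K,\delta)$.*

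(b) *If $\delta\ge C_\alpha\Delta_N$, then some $\Phi\in\mathcal A(K,\delta)$ makes $\mathrm{OLS}_{N'}$ fail for all $K\le N'\le N$.*

(c) *If $\delta\ge C_\alpha K^{-3/(2\alpha)}$, then some $\Phi\in\mathcal A(K,\delta)$ satisfies $\Phi x=\Phi\tilde x$, where $\tilde x$ is a signed permutation of $x$ whose $K$ largest entries are not indexed by $T$.*

**Proof** Implied constants depend only on $\alpha$. We have $g\asymp K^{-\alpha-1}$, and

$$2^{-\alpha}L^{1-\alpha}\le\sigma_L\le\frac{L^{1-\alpha}}{\alpha-1}\qquad(2L\le n).$$

All indices used below are $O(K^{5/2})$, so these bounds apply for large $K$.

(a) Let $L=\lfloor\theta_0^2N/4\rfloor$. Suppose that $L\ge K$. Then $N\delta/K\le c_\alpha K^{-3/2}(N/K)^\alpha\le c_\alpha$, and

$$\Gamma_L\asymp\delta N^{1-\alpha}/\sqrt K\le c_\alpha K^{-\alpha-1}.$$

For small $c_\alpha$, Theorem 3.1 applies with $N'=N$.

If $L<K$, then $N\asymp K$. Lemma 2.1(a) gives $M\asymp\delta K^{1/2-\alpha}=O(c_\alpha K^{-\alpha-1})$. For small $c_\alpha$, Theorem 3.5(a) applies with $N'=K$.

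(b) The class $\mathcal A(K,\delta)$ grows with $\delta$, so we may take $\delta=C_\alpha\Delta_N$. This is at most $C_\alpha K^{-3/(2\alpha)}$, and hence at most $1/4$ for large $K$. Then $\Gamma_{N+K+1}\asymp C_\alpha K^{-\alpha-1}$, and (3.6) holds when $C_\alpha$ is large.

(c) Take $\delta=C_\alpha K^{-3/(2\alpha)}$, which is at most $1/8$ for large $K$. Put $Q=\lceil16K/\delta\rceil$ and $J=\lceil2^\alpha Q\rceil$. Then

$$J\ge Q+K+1,\qquad 2\delta+\frac{4K}{Q\delta}\le\frac12,\qquad \sigma_J\ge2^{-\alpha}J^{1-\alpha}\ge Qx^*_{J+1}.$$

Moreover, $\Gamma_J\asymp\delta^\alpha K^{1/2-\alpha}=C_\alpha^\alpha K^{-\alpha-1}$. For large $C_\alpha$, Theorem 3.3 applies with $J$ in place of $N$. ∎

At $N=K$ the threshold has order $K^{-3/2}$ for every $\alpha>1$. At the largest $N$ in Corollary 4.1 it has order $K^{-3/(2\alpha)}$. By part (c), no decoder improves on this order, even if it knows all the magnitudes of $x$.

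Finally, consider the scale $\delta=\rho/\sqrt K$ studied in [6, 8, 10, 14], with $\rho>0$ fixed and $K$ large. If $1<\alpha<3$, no method can guarantee recovery of $T$ on $\mathcal A(K,\delta)$. If $\alpha>3$, OLS with pruning does guarantee it, and the least number of iterations it needs has order $K^{\alpha/(\alpha-1)}$.
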